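# Lower bounds for approximate reconstruction and the optimality of random measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction, in the Euclidean norm, of a fixed point of a compact convex or quasi-convex set $T\subset\mathbb R^n$ from non-adaptive linear measurements. Suppose that some $k$ measurements, possibly random and designed for $T$, give root mean square error less than $r$. We prove that $m>k$ independent measurements from any isotropic measure with bounded marginal densities give error at most $C(m/(m-k))^{3/2}r$ with any prescribed probability less than one. The constant depends only on this probability, the density bound and the quasi-convexity constant. The exponent $3/2$ is optimal in this class of measures. For symmetric $T$ we also show that local entropy determines the best possible error, up to constant factors in the error and in the number of measurements.

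Keywords: Approximate reconstruction, Fisher information, Gelfand widths, local entropy, random measurements, weak-$\ell_p$ balls.

## 1 Introduction

The problem treated here belongs both to learning theory and to the geometry of sections of convex bodies.

A set $T\subset\mathbb R^n$ is known, a point $t_0\in T$ is not, and one observes $\langle X_i,t_0\rangle$, $i\le k$, where the $X_i$ are independent with law $\mu$. Gordon, Litvak, Mendelson and Pajor [GLMP], following [MePT], take $\mu$ isotropic and subgaussian and return any $\hat t\in T$ that agrees with the data. They bound $\|\hat t-t_0\|_2$ by a fixed point $r_k^*$ of the Gaussian averages of $T\cap\rho B_2^n$. For the weak-$\ell_1$ ball this gives the order $k^{-1/2}\ln^{3/2}(2n/k)$. We ask how much can be gained by changing the rule, and by choosing the measurements to suit $T$.

A *method with $k$ measurements* consists of a random $k\times n$ matrix $A_\omega$ and a jointly measurable random map $\varphi_\omega:\mathbb R^k\to\mathbb R^n$. Its output is $\hat t=\varphi_\omega(A_\omega t_0)$. The method may depend on $T$ in any way, but not on $t_0$; in particular, the measurements are non-adaptive. It is a *$\mu$-method* if the rows of $A_\omega$ are independent with law $\mu$. Put

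$$\mathrm{err}_k(T)=\inf\ \sup_{t_0\in T}\big(\mathbb E\|\hat t-t_0\|_2^2\big)^{1/2},$$

where the infimum is over all methods with $k$ measurements.

We call $T$ *quasi-convex with constant $a\ge2$* if it is compact, star-shaped about the origin and $T+T\subset aT$. Compact convex sets containing the origin have $a=2$, and the weak-$\ell_p$ ball has $a=2^{1+1/p}$.

We prove two main theorems; fuller versions appear in Sections 5 and 6. The first limits what can be gained from the choice of measurements.

**Theorem A** *Let $T\subset\mathbb R^n$ be quasi-convex with constant $a$, and let $1\le k<m$, $r>\mathrm{err}_k(T)$ and $0<\delta<1$. Let $\mu$ be isotropic, and assume that $X\sim\mu$ satisfies*

$$\Pr\big(|\langle X,x\rangle|\le u\|x\|_2\big)\le Bu\qquad(x\ne0,\ u>0).\tag{1}$$

*Then there is a $\mu$-method with $m$ measurements such that for each $t_0\in T$, with probability at least $1-\delta$,*

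$$\|\hat t-t_0\|_2\le C(a,\delta)\,B\Big(\frac m{m-k}\Big)^{3/2}r .$$

*The exponent $3/2$ cannot be lowered, even for symmetric convex bodies, $B=2$ and $\delta=1/2$.*

The second theorem identifies the best error. Let $M(T,\rho)$ be the largest size of a subset of $T$ whose mutual distances all lie in $[\rho,4\rho]$, and set

$$\rho_k(T)=\sup\{\rho>0\mid M(T,\rho)>e^k\},\qquad \sup\emptyset=0 .$$

**Theorem B** *There are absolute constants $c,C>0$ with the following property. Let $T$ be quasi-convex with constant $a$ and let $k\ge1$.*

(i) *For every method with $k$ measurements there is $t_0\in T$ such that $\|\hat t-t_0\|_2\ge\rho_{Ck\ln a}(T)/(8a)$ with probability at least $1/2$.*

(ii) *Let $T$ be symmetric, $\mu$ isotropic and $L$-subgaussian, $m\ge CL^4k\ln a$ and $\rho>\rho_k(T)$. Then some $\mu$-method with $m$ measurements has, for each $t_0\in T$, error at most $2\rho$ with probability at least $1-2\exp(-cm/L^4)$.*

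Theorem A has no dimension-free analogue for diameters of sections. The comparison of random sections with the best ones [LPT] involves a factor depending on $n/k$, and ellipsoids show that such a factor is needed [HKNPU]. For instance, $T=[-R,R]\times B_2^{n-1}$ has $\mathrm{err}_1(T)\le1$, while $r_m^*$ is at least of order $\sqrt{n/m}$ when $m\le cn$.

Earlier lower bounds for randomized methods on general convex sets use Bernstein widths, or Gelfand widths with a loss polynomial in $k$ (see [H, Ku, KNU]). They also apply to adaptive methods, and they miss the logarithmic factor already for $B_1^n$. Non-adaptive lower bounds for $\ell_p$-balls were proved in [KNW] and, in sharp form, by Kunsch and Wnuk [KW]. For a given prior and *noisy* measurements of bounded norm, Gaussian matrices are shown to be nearly optimal in [JKDP]. Our competing measurements are exact, so the set $T$ itself has to supply the noise.

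For this purpose we superpose points of $T$ at geometrically decreasing scales. The idea is due to Do Ba, Indyk, Price and Woodruff [DIPW], who used it for sparse recovery. Part (ii) of Theorem B is a variant of Mendelson's upper bound by local entropy [Me], and is included to show that part (i) is sharp. The new results are Theorem A and the general lower bound in Theorem B(i).

All our upper bounds concern a fixed $t_0$, not simultaneous recovery of all points of $T$. We make no claim about computational efficiency, and we do not determine the best exponent in Theorem A for the Gaussian measure itself. In Section 7 we return to weak-$\ell_p$ balls.

## 2 Preliminaries and Notation

The letter $G$ denotes a standard Gaussian vector of the appropriate dimension, independent of everything else, and $\ell_*(\Theta)=\mathbb E\sup_{x\in\Theta}\langle G,x\rangle$. We write $\Gamma$ for the $m\times n$ matrix with independent rows $X_1,\dots,X_m$ of law $\mu$. The letters $c,C$ stand for positive absolute constants, not necessarily the same at each appearance.

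The measure $\mu$ is isotropic if $\mathbb E\langle X,x\rangle^2=\|x\|_2^2$ for all $x$. It is $L$-subgaussian if $\Pr(|\langle X,x\rangle|\ge uL)\le2e^{-u^2}$ for unit vectors $x$ and $u\ge1$.

We denote differential entropy by $h$ and mutual information by $I$, both in natural units. For a vector with density $p$, put $J_i=\int(\partial_ip)^2/p$; in dimension one we write $J$. If $W$ has finite second moment and $s>0$, then de Bruijn's identity and the formula for the score give

$$\frac d{ds}h(W+sG)=s\sum_iJ_i(W+sG),\qquad s^2J_i(W+sG)=\mathbb E\big(\mathbb E[G_i\mid W+sG]\big)^2\le1.\tag{2}$$

We also use the chain rule for $I$, its lower semicontinuity under weak convergence, the maximal entropy property of Gaussian vectors, and the fact that adding an independent variable does not increase $J$. Fano's inequality says that if $U$ is uniform on $M\ge2$ points, then a function of $Y$ equals $U$ with probability at most $(I(U;Y)+\ln2)/\ln M$. For these facts see [J, PW].

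**Lemma 2.1** *Let $T$ be quasi-convex with constant $a$ and let $0<\lambda<1$. There is $b=b(a,\lambda)$ such that $\sum_{j\ge0}\lambda^jx_j\in bT$ whenever all $x_j\in T$. If $\lambda\le1/a$, one may take $b=a$.*

**Proof:** If $\lambda\le1/a$, then $T+\lambda aT\subset aT$. By induction all partial sums lie in the closed set $aT$.

In general, choose $l$ with $\lambda^{2^l}\le1/a$ and split the series according to $j$ modulo $2^l$. Each of the $2^l$ parts lies in $aT$, so their sum lies in $a^{l+1}T$. $\square$

## 3 Entropy estimates on random series

In this section $U_0,U_1,\dots$ are independent, identically distributed vectors in $\mathbb R^d$ with finite second moment. For $0<\lambda<1$ put

$$V=\sum_{j\ge0}\lambda^jU_j,\qquad\Lambda=\ln(1/\lambda).$$

We first show that exact linear measurements of $V$ carry information at most $\Lambda$ each about the leading term. Identities of this kind are familiar from the theory of self-similar measures (see e.g. [FH]).

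**Lemma 3.1** *For every linear map $A:\mathbb R^d\to\mathbb R^k$ and every $s>0$,*

$$I(U_0;AV+sG)=k\Lambda-\sum_{i=1}^k\int_s^{s/\lambda}\sigma^2J_i(AV+\sigma G)\,\frac{d\sigma}\sigma .$$

*In particular, $I(U_0;AV)\le k\Lambda$.*

**Proof:** Write $V=U_0+\lambda V'$, where $V'$ has the law of $V$ and is independent of $U_0$. Then

$$h(AV+sG\mid U_0)=h(\lambda AV'+sG)=h\big(AV+(s/\lambda)G\big)-k\Lambda .$$

Subtract this from $h(AV+sG)$ and use (2). The last assertion follows by letting $s\to0$ and using lower semicontinuity. $\square$

Consequently, if $m$ measurements of $V$ can be predicted from $k<m$ others, their joint law cannot be smooth in all coordinates.

**Corollary 3.2** *Let $A:\mathbb R^d\to\mathbb R^k$ and $D:\mathbb R^d\to\mathbb R^m$ be linear, put $W=DV$, and let $\psi:\mathbb R^k\to\mathbb R^m$ be measurable. Then for every $s>0$,*

$$(m-k)\Lambda\le\sum_{i=1}^m\int_s^{s/\lambda}\sigma^2J_i(W+\sigma G)\,\frac{d\sigma}\sigma+\frac{\mathbb E\|W-\psi(AV)\|_2^2}{2s^2}.$$

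**Proof:** By the chain rule and Lemma 3.1,

$$I(U_0;W+sG)\le k\Lambda+I(U_0;W+sG\mid AV).$$

Since $h(W+sG\mid AV,U_0)\ge h(sG)$, the last term is at most

$$h\big(W-\psi(AV)+sG\big)-h(sG)\le\frac m2\ln\Big(1+\frac{\mathbb E\|W-\psi(AV)\|_2^2}{ms^2}\Big).$$

Use $\ln(1+x)\le x$, and express $I(U_0;W+sG)$ by Lemma 3.1 applied to $D$. $\square$

## 4 A smoothness result

The next lemma turns a binary ambiguity, repeated at all scales, into a bound on Fisher information. Random amplitudes are a known device for smoothing Bernoulli convolutions (compare [PSS]).

**Lemma 4.1** *Let $0<q\le1$, $\alpha>0$ and $\lambda=e^{-q/32}$. Let $z_j$, $j\ge0$, be identically distributed bounded random variables with $\Pr(|z_0|\ge\alpha)\ge q$. Let $\beta_j$ be uniform on $[0,1]$ and let $\varepsilon_j$ be symmetric signs, all these variables being independent. Then the Fisher information of the conditional law of $\xi=\sum_j\lambda^j\beta_j\varepsilon_jz_j$, given $(\beta_j,z_j)_{j\ge0}$, satisfies*

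$$\mathbb E\,J(\xi\mid\beta,z)\le\frac3{(1-\lambda)\alpha^2}.$$

**Proof:** By scaling, assume $\alpha=1$. Put

$$w_j=\lambda^j\beta_jz_j\mathbf 1_{\{\lambda^j|z_j|\le1\}},\qquad R=\sum_j|w_j|.$$

The discarded terms are conditionally independent of the others, so it suffices to treat $\sum_j\varepsilon_jw_j$. Its conditional characteristic function is $\phi(u)=\prod_j\cos(uw_j)$. Since the $z_j$ have the same law,

$$\mathbb ER\le\mathbb E\sum_j\lambda^j|z_0|\mathbf 1_{\{\lambda^j|z_0|\le1\}}\le\frac1{1-\lambda}.$$

For $|x|\ge1$ we have $\mathbb E\cos^2(\beta_0x)=\frac12+\frac{\sin2x}{4x}\le\frac34$, and hence $\mathbb E|\cos(\beta_0x)|\le7/8$. Fix $|u|\ge1$ and let $p_j=\Pr(1/|u|\le\lambda^j|z_0|\le1)$. Then

$$\mathbb E|\cos(uw_j)|\le1-p_j/8\le e^{-p_j/8}.$$

When $|z_0|\ge1$, at least $(32/q)\ln|u|-1$ indices $j\geq 0$ satisfy $1/|u|\le\lambda^j|z_0|\le1$. Thus $\sum_{j\ne l}p_j\ge32\ln|u|-2$ for every $l$, and

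$$\mathbb E\prod_{j\ne l}|\cos(uw_j)|\le e^{1/4}u^{-4}.$$

It follows that $\int u^2|\phi(u)|\,du$ is almost surely finite. Also, $w_l$ is independent of the product over $j\ne l$, so

$$\mathbb E\Big(R\int u^2|\phi(u)|\,du\Big)\le\Big(\frac23+2e^{1/4}\Big)\mathbb ER\le\frac4{1-\lambda}.$$

The conditional law therefore has a $C^2$ density $p$, supported in $[-R,R]$, with $\|p''\|_\infty\le(2\pi)^{-1}\int u^2|\phi|$. Since $p\ge0$, Taylor's formula gives $(p')^2\le2p\|p''\|_\infty$. Hence

$$\int\frac{(p')^2}p\le4R\|p''\|_\infty\le\frac{2R}\pi\int u^2|\phi(u)|\,du .$$

Taking expectations completes the proof. $\square$

## 5 Random measurements versus optimal ones

Until the end of the proof of Theorem 5.2, $T$ is quasi-convex with constant $a$, $\mu$ is isotropic, $1\le k<m$ and $r>\mathrm{err}_k(T)$.

We start with a Bayesian problem. Let $S\subset T$ be finite and let $\pi$ be a probability measure on $S$. Take $t\sim\pi$ and a standard Gaussian vector $Z\in\mathbb R^m$, independent of each other and of $\Gamma$, and set

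$$Y=\Gamma t+rZ.$$

A learner with exact data can add this noise himself.

Let $Y^{(i)}$ be $Y$ with its $i$-th coordinate removed. For fixed $\Gamma$, let $t'$ be a conditionally independent copy of $t$ given $Y^{(i)}$, and let $\nu_i$ be the law of $t-t'$. This is a measure on the finite set $S-S$, and *it depends only on the rows other than $X_i$*. Given $0<q\le1$, define

$$\alpha_i=\max\big\{\alpha\ge0\ \big|\ \nu_i\{x:|\langle X_i,x\rangle|\ge\alpha\}\ge q\big\}.$$

Thus $\alpha_i$ measures how badly the $i$-th measurement is predicted by the others.

**Proposition 5.1** *There are $K=K(a,q)$ and a function $Q=Q(\Gamma)\ge0$ with $\mathbb EQ\le Kmr^2$ such that, for every $\Gamma$ and every $s>0$,*

$$m-k\le\sum_{i=1}^m\min\Big\{1,\frac{Ks^2}{\alpha_i^2}\Big\}+\frac Q{s^2}.\tag{3}$$

**Proof:** Let $\lambda=e^{-q/32}$ and take $b$ from Lemma 2.1. Let $(t_j,Z_j)$, $j\ge0$, be copies of $(t,Z)$ and let $\beta_j$ be uniform on $[0,1]$, all independent of each other and of $\Gamma$. We apply Section 3 to $U_j=\beta_j(t_j,Z_j)\in\mathbb R^{n+m}$. Write $V=(v,w)$, so that $v\in bT$, and put

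$$W=\Gamma v+rw=\sum_j\lambda^j\beta_jY_j,\qquad Y_j=\Gamma t_j+rZ_j .$$

(a) *Prediction.* Choose a method $(A_\omega,\varphi_\omega)$ with $k$ measurements and root mean square error at most $r$ on $T$, with $\omega$ independent of everything above. Put $\hat v=b\varphi_\omega(A_\omega v/b)$. Then $\mathbb E\|v-\hat v\|_2^2\le b^2r^2$, and $v-\hat v$ is independent of $\Gamma$. By isotropy,

$$\mathbb E\|W-\Gamma\hat v\|_2^2\le2mr^2\Big(b^2+\frac1{1-\lambda^2}\Big).$$

Define $Q=(2\Lambda)^{-1}\mathbb E\big[\|W-\Gamma\hat v\|_2^2\mid\Gamma\big]$.

(b) *Smoothness.* Fix $\Gamma$ and $i$. We may generate the pairs $(t_j,Y_j^{(i)})$ as follows. First draw $Y_j^{(i)}$. Next draw $t_j^+$ and $t_j^-$ independently from the conditional law of $t_j$ given $Y_j^{(i)}$. Finally let an independent sign $\varepsilon_j$ decide which of the two is $t_j$.

Let $\mathcal G$ be generated by all $\beta_j$, $Y_j^{(i)}$ and $t_j^\pm$, by the $i$-th coordinates of the $Z_j$, and by the coordinates of $G$ other than $G_i$. All coordinates of $W+\sigma G$ except the $i$-th are $\mathcal G$-measurable. The $i$-th differs by a $\mathcal G$-measurable term from

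$$\sum_j\lambda^j\beta_j\varepsilon_jz_j+\sigma G_i,\qquad z_j=\tfrac12\langle X_i,t_j^+-t_j^-\rangle .$$

The $z_j$ are independent and identically distributed, and $\Pr(|z_j|\ge\alpha_i/2)\ge q$. By (2), Jensen's inequality and Lemma 4.1,

$$\sigma^2J_i(W+\sigma G)\le\mathbb E\big(\mathbb E[G_i\mid W_i+\sigma G_i,\mathcal G]\big)^2\le\min\Big\{1,\frac{12\sigma^2}{(1-\lambda)\alpha_i^2}\Big\}.$$

Now, for fixed $\Gamma$ and $\omega$, apply Corollary 3.2 with $AV=A_\omega v$ and $\psi(AV)=\Gamma\hat v$. Average over $\omega$, use (b) with $\sigma\le s/\lambda$, and divide by $\Lambda$. This gives (3), and (a) gives the bound on $\mathbb EQ$. $\square$

Part (i) of the next theorem is the estimate in Theorem A. Part (ii) allows discrete and heavy-tailed measures.

**Theorem 5.2** *Let $0<\delta<1$. In each of the following cases there is a $\mu$-method with $m$ measurements such that $\Pr(\|\hat t-t_0\|_2>2\tau)\le\delta$ for every $t_0\in T$.*

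(i) *The measure $\mu$ satisfies (1), and $\tau=C(a,\delta)B\big(\frac m{m-k}\big)^{3/2}r$.*

(ii) *For some $0<\kappa\le1$ one has $\Pr(|\langle X,x\rangle|\ge\kappa\|x\|_2)\ge\kappa$ for all $x$, while $m\ge32k/(\kappa\delta)$ and $\tau=C(a,\delta,\kappa)\,r$.*

**Proof:** Fix $S$ and $\pi$. Let $f(\Gamma)$ be the smallest conditional probability, given $\Gamma$, that an $S$-valued estimate based on $Y$ is at distance more than $\tau$ from $t$. Let $\mathcal F=\{f(\Gamma)>\delta/4\}$. We shall choose $\tau$, independently of $S$ and $\pi$, so that

$$\Pr(\mathcal F)\le\delta/4.\tag{4}$$

The point $t'$ in the definition of $\nu_i$ is a randomized estimate of $t$. Therefore

$$\mathcal F\subset\mathcal F_i:=\big\{\nu_i\{\|x\|_2>\tau\}>\delta/4\big\}.$$

On $\mathcal F_i$, let $\bar\nu_i$ be $\nu_i$ conditioned on $\|x\|_2>\tau$. Neither $\mathcal F_i$ nor $\bar\nu_i$ depends on $X_i$.

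(i) Take $q=\delta/8$ and put $\epsilon=(m-k)/m$. On $\mathcal F_i$, the inequality $\alpha_i<u$ implies $\bar\nu_i\{|\langle X_i,x\rangle|<u\}>1/2$. By (1) and Fubini's theorem, the expectation of this measure with respect to $X_i$ is at most $Bu/\tau$. Hence $\Pr(\mathcal F_i,\ \alpha_i<u)\le2Bu/\tau$, and

$$\mathbb E\,\mathbf 1_{\mathcal F_i}\min\Big\{1,\frac{Ks^2}{\alpha_i^2}\Big\}=\int_0^1\Pr\big(\mathcal F_i,\ \alpha_i<s\sqrt{K/y}\big)\,dy\le\frac{4Bs\sqrt K}\tau .$$

Integrating (3) over $\mathcal F$ gives

$$\epsilon\Pr(\mathcal F)\le\frac{4Bs\sqrt K}\tau+\frac{Kr^2}{s^2}.$$

The choice $s=r\sqrt{8K/(\delta\epsilon)}$ and $\tau=32Bs\sqrt K/(\delta\epsilon)$ proves (4).

(ii) Take $q=\kappa\delta/8$. On $\mathcal F_i$, the quantity $\bar\nu_i\{|\langle X_i,x\rangle|\ge\kappa\tau\}$ has expectation at least $\kappa$ with respect to $X_i$. With probability at least $\kappa/2$ it is at least $\kappa/2$, and then $\alpha_i\ge\kappa\tau$. So the number $N$ of indices with $\alpha_i\ge\kappa\tau$ satisfies $\mathbb EN\ge\kappa m\Pr(\mathcal F)/2$.

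For $s^2=\kappa^2\tau^2/(2K)$, inequality (3) gives $N/2\le k+Q/s^2$. Thus

$$\Pr(\mathcal F)\le\frac{4k}{\kappa m}+\frac{8K^2r^2}{\kappa^3\tau^2},$$

and (4) holds with $\tau=8Kr/\sqrt{\kappa^3\delta}$.

It remains to remove the prior. By (4), for each $\pi$ some rule has average failure probability $\mathbb Ef(\Gamma)\le\delta/2$. The vectors of failure probabilities at the points of $S$, over all randomized rules, form a convex subset of $\mathbb R^S$. This set meets $(-\infty,3\delta/4)^S$, since otherwise a separating functional would give a prior for which every rule fails with probability at least $3\delta/4$. So a single rule fails with probability less than $3\delta/4$ at every point of $S$.

Take for $S$ an $\eta$-net of $T$, where $\eta=\min\{\tau,\delta r/(4\sqrt m)\}$. Given $t_0\in T$, pick $u\in S$ within $\eta$ of $t_0$. The total variation distance between the laws of $(\Gamma,\Gamma t_0+rZ)$ and $(\Gamma,\Gamma u+rZ)$ is at most $\mathbb E\|\Gamma(t_0-u)\|_2/r\le\delta/4$. Hence the same rule has error at most $2\tau$ at $t_0$, with probability at least $1-\delta$. $\square$

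We now complete the proof of Theorem A. In the example, a small proportion of the rows see the large part of $t_0$ faintly and its small part strongly. There are too few other rows for the learner to ignore them.

**Theorem 5.3** *Let $1\le m-k\le m/100$. There are $n$, a symmetric convex body $T\subset\mathbb R^n$ with $\mathrm{err}_k(T)\le1$, and an isotropic $\mu$ satisfying (1) with $B=2$, such that every $\mu$-method with $m$ measurements has, for some $t_0\in T$,*

$$\Pr\Big(\|\hat t-t_0\|_2\ge c\Big(\frac m{m-k}\Big)^{3/2}\Big)\ge0.7 .$$

**Proof:** Put $d=m-k$ and $\gamma=50d/m\le1/2$. Let $T=RB_2^k\times B_2^N$, with $R$ and $N$ large. Reading the first $k$ coordinates shows that $\mathrm{err}_k(T)\le1$.

Let $X=(\eta g,\zeta g')$, where $g\in\mathbb R^k$ and $g'\in\mathbb R^N$ are standard Gaussian, $g$, $g'$ and $(\eta,\zeta)$ are independent, and the positive numbers $\eta,\zeta$ satisfy

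$$(\eta^2,\zeta^2)=\begin{cases}\big(\gamma^2,\frac1{2\gamma}\big)&\text{with probability }\gamma\quad(\text{a bad row}),\\[2pt]\big(\frac{1-\gamma^3}{1-\gamma},\frac1{2(1-\gamma)}\big)&\text{otherwise}\quad(\text{a good row}).\end{cases}$$

Then $X$ is isotropic. For a unit vector $x$, the conditional variance of $\langle X,x\rangle$ is at least $\gamma^2$ in the first case and at least $1/2$ in the second. So (1) holds with $\sqrt{2/\pi}\,(1+\sqrt2)<2$.

Let $l$ be the number of bad rows. Let $F\subset\mathbb R^k$ be the orthogonal complement of the good vectors $g_i$, and let $e=\dim F\ge l-d$. With probability at least $0.9$ the following three statements hold.

(a) We have $l\ge2d$, and so $1\le l\le2e$. By Chebyshev's inequality this fails with probability at most $50/48^2$.

(b) We have $\sum_{i\text{ bad}}\|P_Fg_i\|_2^2\le20le$, where $P_F$ is the orthogonal projection. By Markov's inequality, conditionally on the types of the rows and on the good rows, this fails with probability at most $0.05$.

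(c) All $m$ singular values of the matrix with rows $g_i'$ are at least $\sqrt N/2$. For large $N$ this fails with probability at most $0.02$.

Fix such a $\Gamma$. For $x\in F$, let $y(x)$ be the solution of least norm of

$$\langle g_i',y\rangle=-(\eta_i/\zeta_i)\langle g_i,x\rangle,\qquad i\le m.$$

Then $E=\{(x,y(x))\mid x\in F\}$ is a subspace of $\ker\Gamma$, and by (c),

$$\|y(x)\|_2^2\le\frac{8\gamma^3}N\sum_{i\text{ bad}}\langle g_i,x\rangle^2 .$$

Let $t=(t^1,t^2)$ be centered Gaussian, independent of the method, with covariance $\gamma^{-3}I_k\oplus(4N)^{-1}I_N$. For large $R$ and $N$ we have $\Pr(t\in T)\ge0.9$. The data depend only on the class of $t$ modulo $E$. Given this class, $t^1$ is a translate of a Gaussian vector in $F$ whose inverse covariance is the quadratic form

$$\Phi(x)=\gamma^3\|x\|_2^2+4N\|y(x)\|_2^2 .$$

By (a) and (b), $\operatorname{tr}\Phi\le\gamma^3(e+640le)\le1281\gamma^3e^2$. Therefore

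$$\operatorname{tr}\Phi^{-1}\ge e^2/\operatorname{tr}\Phi\ge\gamma^{-3}/1281 .$$

A Gaussian vector $\xi$ with any mean and covariance $\Sigma\neq0$ satisfies $\mathbb E\exp(-\theta\|\xi\|_2^2)\le(1+2\theta\operatorname{tr}\Sigma)^{-1/2}$. Taking $\theta=150/\operatorname{tr}\Sigma$ gives $\Pr(\|\xi\|_2^2\le\operatorname{tr}\Sigma/300)\le0.1$.

Consequently, with probability at least $0.9^2-0.1>0.7$, we have both $t\in T$ and $\|\hat t-t\|_2\ge c\gamma^{-3/2}$. Some value $t_0\in T$ of $t$ has the required property. $\square$

## 6 Local entropy

We turn to Theorem B. Since $T$ is star-shaped, $M(T,\rho)$ is non-increasing in $\rho$.

**Theorem 6.1** *Let $T$ be quasi-convex with constant $a$ and let $M(T,\rho)\ge2$. For every method with $k$ measurements there is $t_0\in T$ such that*

$$\Pr\Big(\|\hat t-t_0\|_2<\frac\rho{4a}\Big)\le\frac{k\ln(a+16)+\ln2}{\ln M(T,\rho)}.$$

**Proof:** Let $x_1,\dots,x_M\in T$ realize $M=M(T,\rho)$. In Section 3, take $U_j$ uniform on these points and $\lambda=1/(a+16)$. By Lemma 2.1, $t=V/a\in T$. With $x_0=\lambda x_1/(1-\lambda)$ we have

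$$\|V-x_0-U_0\|_2\le4\rho\frac\lambda{1-\lambda}\le\frac\rho4 .$$

If $\|\hat t-t\|_2<\rho/(4a)$, then $U_0$ is the only one of $x_1,\dots,x_M$ at distance less than $\rho/2$ from $a\hat t-x_0$.

For each $\omega$, Lemma 3.1 gives $I(U_0;A_\omega t)\le k\ln(a+16)$. Fano's inequality now yields the stated bound on average over $t$ and $\omega$, and hence for some value $t_0$ of $t$. $\square$

For Theorem B(i), put $k'=4k\ln(a+16)$. If $\rho_{k'}(T)>0$, take $\rho=\rho_{k'}(T)/2$; otherwise there is nothing to prove. The argument uses no Euclidean structure, so Theorem 6.1 holds for any norm, provided $M$ is defined by the same norm.

For the upper bound we use the following result of [MePT]. If $\mu$ is isotropic and $L$-subgaussian, $\Theta$ is a symmetric subset of the unit sphere and $m\ge CL^4\ell_*(\Theta)^2$, then with probability at least $1-2\exp(-cm/L^4)$,

$$m/2\le\|\Gamma x\|_2^2\le3m/2\qquad\text{for all }x\in\Theta.\tag{5}$$

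**Theorem 6.2** *Under the assumptions of Theorem B(ii), let $S$ be a maximal $\rho$-separated subset of $T$, and let $\hat t$ minimize $\|\Gamma u-\Gamma t_0\|_2$ over $u\in S$. Then for each $t_0\in T$ we have $\|\hat t-t_0\|_2\le2\rho$ with probability at least $1-2\exp(-cm/L^4)$.*

**Proof:** Let $\rho'\ge\rho$. A $\rho'$-separated subset of $T$ inside a ball of radius $2\rho'$ has at most $e^k$ points. So the part of $T$ in such a ball is covered by $e^k$ balls of radius $\rho'$. By iteration, for $j\ge1$ the part of $T$ in a ball of radius $2^j\rho$ is covered by $e^{kj}$ balls of radius $\rho$, and it contains at most $e^{kj}$ points of $S$.

Let $\Theta=\{\pm(u-t_0)/\|u-t_0\|_2\mid u\in S,\ u\ne t_0\}$ and $l=\lceil\log_2a\rceil$. At most $e^{k(j+l)}$ points $u\in S$ satisfy $\|u-t_0\|_2\le a2^j\rho$. For any other $u$, the inclusion $u-t_0\in aT$ shows that the corresponding vectors $x\in\Theta$ satisfy $2^j\rho x\in T\cap2^j\rho B_2^n$.

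Hence $\Theta$ is covered by $3e^{k(j+l)}$ balls of radius $2^{-j}$, for every $j\ge1$. Dudley's inequality gives $\ell_*(\Theta)\le C\sqrt{k\ln a}$, so (5) applies. On that event, for $u\in S$ within $\rho$ of $t_0$,

$$\frac m2\|\hat t-t_0\|_2^2\le\|\Gamma(\hat t-t_0)\|_2^2\le\|\Gamma(u-t_0)\|_2^2\le\frac{3m}2\rho^2.\qquad\square$$

**Remark 6.3** Theorem B(i) fails for general star-shaped sets. The $s$-sparse vectors of $B_2^n$ are recovered exactly from $2s$ measurements, although their local entropy at scale one is of order $s\ln(n/s)$. It also fails for adaptive measurements, already for $B_1^n$, by the results of [IPW].

## 7 Reconstruction in weak-$\ell_p$ balls

We end with the sets $B_{p\infty}^n=\{x\mid x_i^*\le i^{-1/p},\ i\le n\}$ studied in [GLMP], where $x^*$ is the non-increasing rearrangement of $(|x_i|)$. They are quasi-convex with $a=2^{1+1/p}$, because $(x+y)^*_{2i-1}\le x_i^*+y_i^*$.

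The next statement illustrates Theorem B. Its upper bound is also a consequence of instance optimality in probability [CDD], and its lower bound should be compared with [KW].

**Corollary 7.1** *Let $0<p\le1$, $1\le s\le n/16$, $\sigma=s^{1/2-1/p}$ and $T=B_{p\infty}^n$. There are $c_p,C_p>0$, depending only on $p$, such that:*

(i) *If $\mu$ is isotropic and $L$-subgaussian and $m\ge C_pL^4s\ln(n/s)$, then some $\mu$-method with $m$ measurements has, for each $t_0\in T$, error at most $10\sigma$ with probability at least $1-2\exp(-cm/L^4)$.*

(ii) *If $1\le k\le c_ps\ln(n/s)$, then every method with $k$ measurements has, for some $t_0\in T$, error at least $c_p\sigma$ with probability at least $1/2$.*

**Proof:** (i) Every point of $T$ is within $(\sum_{i>s}i^{-2/p})^{1/2}\le\sigma$ of an $s$-sparse vector. Let $\rho\ge4\sigma$, and replace the points of a set realizing $M(T,\rho)$ by such vectors. Their mutual distances lie in $[\rho/2,9\rho/2]$. By a volume comparison, each $s$-dimensional coordinate subspace contains at most $19^s$ of them. Hence $\rho_k(T)\le4\sigma$ for $k=\lceil s\ln(19en/s)\rceil$. Apply Theorem 6.2 with $\rho=5\sigma$.

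(ii) There are at least $(n/4s)^{s/2}$ subsets of $\{1,\dots,n\}$ of size $s$ whose pairwise intersections have fewer than $s/2$ elements [FPRU, Lemma 2.3]. Their indicators, multiplied by $s^{-1/p}$, lie in $T$ and have mutual distances in $[\sigma,\sqrt2\sigma]$. Thus $\ln M(T,\sigma)\ge\frac s4\ln(n/s)$, and Theorem 6.1 applies. $\square$

Take $p=1$ and $C_L\ln n\le k\le cn$, where $C_L$ depends only on $L$. The best error from $k$ measurements is then of order $k^{-1/2}\ln^{1/2}(2n/k)$, with constants depending on $L$. So, for a fixed $t_0$, a different rule removes one full logarithm from Theorem 7.1 of [GLMP], and no rule or choice of non-adaptive measurements removes more.
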